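# A short proof of the equilibrium characterization for discounted stochastic games with polytopic payoff uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kardeş (2014) characterized the stationary robust equilibria of finite discounted stochastic games, with known transitions and polytopic payoff uncertainty, as the zero-value global minima of a nonlinear program. This paper gives a short, self-contained proof. One direction follows from a single identity, and the other from one nearest-point lemma used twice. The auxiliary variables of the program must be indexed by player as well as by state, and we show that the statement fails otherwise. The proof also shows that the objective vanishes at every feasible point.

*Keywords:* Stochastic games; Robust optimization; Robust game theory; Nearest points

## 1. Introduction

In a stochastic game, the actions taken in a state determine both the current costs and the law of the next state. When the costs are known only to lie in a set, each player may judge a strategy by its worst case over that set. An equilibrium is then a profile from which nobody can lower this worst-case cost alone.

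In this paper, we revisit Theorem 1 of Kardeş [7]. It concerns finite discounted games with known transitions in which the costs in each state range over a nonempty polytope. It says that the stationary equilibria are the strategy parts of the zero-value global minima of an explicit program. We prove it for the same class of games, using only compactness and elementary linear algebra.

The idea is to look for the two auxiliary vectors of the program directly. If the first does not exist, a nearest-point argument gives the player a better strategy. If the second does not exist, the same argument gives a cost vector worse than the worst case. Neither can happen at an equilibrium.

One correction to the printed statement is needed. The auxiliary vectors carry only a state index in [7], although the proof there obtains them separately for each player. We restore the player index. Without it, the program is infeasible in every game with two or more players.

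The next two subsections review earlier work and the earlier proof. Section 2 fixes the notation, and Section 3 contains the proof. Section 4 examines the player index in an inspection game.

### 1.1. Related literature

Stochastic games go back to [11], and [5] treats nonlinear programs for their equilibria under complete information. [1] introduces robust one-shot games and describes their equilibria by a multilinear system when the uncertainty set is a polytope. [8] proves existence for discounted robust stochastic games and gives a formulation for uncertain transitions. [7] carries this approach over to uncertain payoffs. It is the closest work, and contains the only proof of the theorem that we know.

Our ingredients are classical. Regarding a robust best response as half of a saddle point against a private adversary is a standard use of the minimax theorem. See [10] for the related link with conjectural equilibria, and [12] for a recent use in dynamic games. [13] derives the minimax theorem from a nearest-point argument. [3,6,9] prove Farkas' lemma by least squares or nearest points, and our Lemma 1 is that argument with a compact convex set in place of a point. Its closedness step is Carathéodory's reduction. The passage to tight rows is the usual way to obtain multipliers for linear constraints. Our contribution is the short route through these ideas to the theorem of [7].

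### 1.2. Robust optimization

A robust constraint is one that must hold for all data in an uncertainty set [2]. For a polytope, one usually replaces it by the dual of a linear program. The proof in [7] does this first. It then writes each best-response problem as a second linear program, dualizes again, and compares the solutions. To evaluate the objective, it invokes a theorem of [8] on the uniqueness of robust values.

The proof below forms neither linear program and needs no fact about robust values beyond the definition of equilibrium. It quotes no duality, minimax or fixed-point theorem. The convexity that it requires is proved in Lemma 1.

## 2. Notation summary and problem setup

There are states $s\in\{1,\dots,S\}$, players $i\in\{1,\dots,I\}$, and a discount factor $\beta\in[0,1)$. As in [7], each player has $J$ actions in each state, and $\Delta$ is the probability simplex in $\mathbb R^J$. A stationary profile $x$ specifies $x_s^i\in\Delta$ for all $i,s$. The superscript $-i$ refers to the players other than $i$.

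An action tuple $a=(a^1,\dots,a^I)$ in state $s$ leads to state $k$ with probability $P_{sak}$ and costs player $i$ the amount $c_a^i$. The vector $c=[c_a^i]\in\mathbb R^{IJ^I}$ is known only to lie in the polytope
$$C_s=\{c: A_sc\ge b_s\},$$
which is nonempty and bounded. Its inequalities may couple the costs of different players.

If player $i$ uses $u\in\Delta$ in state $s$, the tuple $a$ has probability $\pi_s^a(x^{-i},u)=u_{a^i}\prod_{n\ne i}x^n_{sa^n}$. Given continuation values $\omega^i\in\mathbb R^S$, the expected cost to that player is
$$\psi_s^i(c,u)=\sum_a\pi_s^a(x^{-i},u)\Big(c_a^i+\beta\sum_kP_{sak}\,\omega_k^i\Big).$$

**Definition** ([7])**.** A stationary profile $x$ is a *robust Markov perfect equilibrium* if there is a *value vector* $\omega=(\omega^1,\dots,\omega^I)$ such that, for all $i,s$,
$$\omega_s^i=\min_{u\in\Delta}\max_{c\in C_s}\psi_s^i(c,u),\qquad x_s^i\in\operatorname*{argmin}_{u\in\Delta}\max_{c\in C_s}\psi_s^i(c,u).\tag{1}$$

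The program uses the following arrays from [7].

- $Y_s^i=Y_s^i(x_s^{-i})$ is the matrix with $c^TY_s^iu=\sum_a\pi_s^a(x^{-i},u)\,c_a^i$ for all $c,u$.
- $P_s^i(\omega^i)$ has the entry $\sum_kP_{sak}\omega_k^i$ in row $a^i$ and column $a^{-i}$.
- $\pi(x_s^{-i})$ lists the probabilities of the tuples $a^{-i}$.
- $p_s(x)$ is the distribution of the state that follows $s$ under $x$.

These definitions give
$$\psi_s^i(c,u)=u^T\big([Y_s^i]^Tc+\beta P_s^i(\omega^i)\pi(x_s^{-i})\big),\qquad p_s(x)^T\omega^i=[x_s^i]^TP_s^i(\omega^i)\pi(x_s^{-i}).\tag{2}$$

## 3. Characterization of equilibria

**Lemma 1.** *Let $Q\subset\mathbb R^n$ be nonempty, compact and convex. Let $K$ be the set of nonnegative combinations of finitely many vectors $v_r$, with $K=\{0\}$ if there are none. If $0\notin Q+K$, then some $h$ satisfies $h^Tq>0$ for all $q\in Q$ and $h^Tv_r\ge0$ for all $r$.*

**Proof.** Write a point of $K$ as $\sum\lambda_rv_r$, $\lambda\ge0$, using as few vectors as possible. These vectors are linearly independent: otherwise we could subtract a multiple of a linear relation among them until the first coefficient reaches zero. So $K$ is a finite union of images of orthants under injective linear maps, and is closed.

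Since $Q$ is compact, the convex set $Q+K$ is closed too. It therefore has a point $h\neq0$ of least norm. For $w\in Q+K$, the function $\|h+\theta(w-h)\|^2$ on $0\le\theta\le1$ is smallest at $\theta=0$, so $h^Tw\ge h^Th>0$. Take $w=q$ and $w=h+v_r$. □

Consider the following program in $z=(\omega,x,t,m)$, where $t=[t_s^i]$ and $m=[m_s^i]$:
$$\min\ \sum_{i,s}\Big([x_s^i]^T[Y_s^i]^Tt_s^i+\beta[x_s^i]^TP_s^i(\omega^i)\pi(x_s^{-i})-\omega_s^i\Big)\tag{3}$$
subject to, for all $i,s$,
$$\omega_s^i-\beta\,p_s(x)^T\omega^i\ge b_s^Tm_s^i,\tag{3a}$$
$$A_s^Tm_s^i=Y_s^ix_s^i,\qquad m_s^i\le0,\tag{3b}$$
$$A_st_s^i\ge b_s,\qquad [Y_s^i]^Tt_s^i+\beta P_s^i(\omega^i)\pi(x_s^{-i})\ge\omega_s^i\mathbf 1,\tag{3c}$$
$$\mathbf 1^Tx_s^i=1,\qquad x_s^i\ge0.\tag{3d}$$
This is program (8) of [7], with the player index on $t$ and $m$.

**Theorem 1.** *Let every $C_s$ be a nonempty polytope. A stationary profile $x$ is a robust Markov perfect equilibrium with value vector $\omega$ if and only if $(\omega,x,t,m)$ is feasible for (3) for some $t,m$. The objective is $0$ at every feasible point. In particular, $x$ is an equilibrium if and only if it is the strategy part of a global minimum of (3) with objective value $0$.*

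**Proof.** Fix a profile $x$ and a vector $\omega$. Each pair $(i,s)$ then has its own unknowns $t_s^i,m_s^i$, so we treat one pair and drop the indices. In particular, $x$ now stands for $x_s^i$. Put
$$d=\beta P_s^i(\omega^i)\pi(x_s^{-i})-\omega_s^i\mathbf 1,\qquad g(c)=Y^Tc+d.$$
By (2), $u^Tg(c)=\psi_s^i(c,u)-\omega_s^i$ for $u\in\Delta$. Thus (1) says that $\max_{c\in C}u^Tg(c)$ is at most $0$ at $u=x$ and at least $0$ throughout $\Delta$. That is,
$$x^Tg(c)\le0\ \text{ for every }c\in C,\tag{4}$$
$$\text{every }u\in\Delta\text{ has some }c\in C\text{ with }u^Tg(c)\ge0.\tag{5}$$
Constraints (3a)–(3c) read
$$b^Tm+x^Td\le0,\qquad A^Tm=Yx,\quad m\le0,\qquad t\in C,\quad g(t)\ge0,\tag{6}$$
and the term of the objective is $x^Tg(t)$. Whenever $A^Tm=Yx$, we have for all $c$
$$x^Tg(c)=m^T(Ac-b)+(b^Tm+x^Td).\tag{7}$$

*Feasibility implies equilibrium.* Assume (6). For $c\in C$, both terms on the right of (7) are nonpositive, which gives (4). The choice $c=t$ gives (5). Moreover, $x^Tg(t)\ge0$ by (6) and $x^Tg(t)\le0$ by (4), so the term of the objective is $0$.

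*Equilibrium implies feasibility.* Assume (4) and (5). Suppose that no $t\in C$ has $g(t)\ge0$. Then Lemma 1 applies to $Q=-g(C)$ and the unit vectors. It gives $h\ge0$ with $h^Tg(c)<0$ for all $c\in C$. Necessarily $h\ne0$, and $u=h/\mathbf 1^Th$ contradicts (5). So $t$ exists, and $x^Tg(t)=0$ by (4).

Now take $Q=\{Yx\}$, and let the $v_r$ be the rows of $A$ that are tight at $t$. Suppose that $0\notin Q+K$, and let $h$ be given by Lemma 1. For small $\theta>0$ we have $t+\theta h\in C$, because $h^Tv_r\ge0$ on the tight rows and the other rows have slack. But $x^Tg(t+\theta h)=\theta h^TYx>0$, which contradicts (4). So $0\in Q+K$, which means that $Yx=A^Tm$ for some $m\le0$ supported on the tight rows. Then $m^T(At-b)=0$, and (7) at $c=t$ gives $b^Tm+x^Td=0$. This proves (6). □

**Remark.** Two points about the wording of [7, Theorem 1] should be recorded.

1. Its "only if" part has to mean that an equilibrium can be *completed* to a minimizer, since arbitrary $\omega,t,m$ need not be feasible. This is what is proved there and here.
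2. A vector $m_s$ shared by two players would force $Y_s^1x_s^1=Y_s^2x_s^2$. This is impossible, because $Y_s^ix_s^i$ is a probability vector supported on the cost coordinates of player $i$. Section 4 shows that $t_s$ cannot in general be shared either.

Theorem 1 shows that no feasible point has a positive objective value, so the hypothesis of [7, Corollary 1] is never met. The bound stated there does hold if the error is placed in (3a).

For a stationary profile $y$, let $P(y)$ be its transition matrix and let $r_s^i(y)=\max_{c\in C_s}\sum_a\pi_s^a(y^{-i},y_s^i)\,c_a^i$. Its robust value to player $i$ is $\omega^i(\beta,y)=\sum_{k\ge0}\beta^kP(y)^kr^i(y)$. A profile $x$ is an *$\epsilon$-equilibrium* if $\omega^i(\beta,x)\le\omega^i(\beta,(y^i,x^{-i}))+\epsilon\mathbf 1$ for all $i$ and all stationary $y^i$.

**Corollary 1.** *Suppose that $(\omega,x,t,m)$ satisfies (3b)–(3d) and violates each constraint (3a) by at most $\delta\ge0$. Then $x$ is an $\epsilon$-equilibrium with $\epsilon=\delta/(1-\beta)$.*

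**Proof.** We use the summation argument of [5,7]. For $y=(y^i,x^{-i})$, the $s$-th entry of $r^i(y)+\beta P(y)\omega^i-\omega^i$ is $\max_{c\in C_s}[y_s^i]^Tg(c)$, where $g$ belongs to the pair $(i,s)$. This entry is nonnegative by (3c), and it is at most $\delta$ when $y=x$ by (7). Multiply the vector by $\sum_{k\ge0}\beta^kP(y)^k$, a nonnegative matrix with row sums $1/(1-\beta)$. The product is $\omega^i(\beta,y)-\omega^i$. Hence $\omega^i(\beta,x)-\epsilon\mathbf 1\le\omega^i\le\omega^i(\beta,y)$. □

## 4. A security application

[7] proposes applying the program to the traveling inspector model of [4] with uncertain payoffs. The smallest instance, with one site and one violation level, shows why the two players need their own vectors $t$.

Here $S=J=1$ and $I=2$. In each period the inspector loses, and the violator gains, an unknown amount $\theta\in[0,1]$, so
$$C=\{(\theta,-\theta):0\le\theta\le1\}.$$
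The only profile is an equilibrium, and (1) gives $\omega^1=1/(1-\beta)$ and $\omega^2=0$. By Theorem 1, every feasible point has these values. Constraint (3c) then requires $\theta\ge1$ for the inspector and $\theta\le0$ for the violator. Thus $t^1=(1,-1)$ and $t^2=(0,0)$, and no common vector serves both.

The obstruction comes from coupling the players' costs. If $C_s$ is a product of polytopes, one for each player, a common $t_s$ can be used. Player $i$'s value inequality in (3c) and term in the objective involve only the $i$-th block of $t_s^i$, and these blocks together form a point of $C_s$.

## References

[1] M. Aghassi, D. Bertsimas, Robust game theory, Mathematical Programming, Series B 107 (2006) 231–273.

[2] A. Ben-Tal, A. Nemirovski, Robust convex optimization, Mathematics of Operations Research 23 (1998) 769–805.

[3] A. Dax, An elementary proof of Farkas' lemma, SIAM Review 39 (1997) 503–507.

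[4] J.A. Filar, T.A. Schultz, The traveling inspector model, OR Spektrum 8 (1986) 33–36.

[5] J. Filar, K. Vrieze, Competitive Markov Decision Processes, Springer, 1997.

[6] W. Kager, A short simple proof of closedness of convex cones and Farkas' lemma, arXiv:2208.11678, 2022.

[7] E. Kardeş, On discounted stochastic games with incomplete information on payoffs and a security application, Operations Research Letters 42 (2014) 7–11.

[8] E. Kardeş, F. Ordóñez, R.W. Hall, Discounted robust stochastic games and an application to queueing control, Operations Research 59 (2011) 365–382.

[9] J. Matoušek, B. Gärtner, Understanding and Using Linear Programming, Springer, 2007.

[10] V. Perchet, A note on robust Nash equilibria with uncertainties, RAIRO Operations Research 48 (2014) 365–371.

[11] L.S. Shapley, Stochastic games, Proceedings of the National Academy of Sciences 39 (1953) 1095–1100.

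[12] B. Velasevic, N. Lanzetti, E. Mazumdar, Strategically robust multi-agent control, arXiv:2611.16388, 2026.

[13] J. von Neumann, O. Morgenstern, Theory of Games and Economic Behavior, Princeton University Press, 1944.
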